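\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

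\begin{document}

\title{On Independence Constraints in Multi-View Representation Learning:\\ Thresholds for Recovering the Shared Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider learning $L$ features from two views that share independent latent factors with canonical correlations $\rho_1\ge\rho_2\ge\cdots$. Deep canonical correlation analysis (DCCA) asks only that the features be uncorrelated. It therefore prefers products of strong factors to new weak ones, and is guaranteed to find the $L$ leading factors only if $\rho_L>\rho_1^2$. Wang, Arora, Livescu and Bilmes proposed requiring independent features instead. We determine what this constraint achieves, with no restriction on the encoders or on the marginal laws of the features. For binary factors the threshold falls from $\rho_1^2$ to $\exp(-\Theta(1/\rho_1))$ as $\rho_1\to0$, and each feature equals a single factor. The guarantee extends to finite-valued factors with indecomposable laws. For Gaussian factors the threshold for exact recovery is $(9/10+o(1))\rho_1^2$, and at no correlation level is it below $\frac{9}{10}\rho_1^2$. Both results are uniform in the numbers of factors and features. The Gaussian result rests on a sharp dimension-free inequality for independent functions of a Gaussian vector.
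\end{abstract}

\section{Introduction}
\label{sec:intro}

Paired views of the same data, such as speech and articulation or two frames of a video, often share several independent causes. Some causes are strongly correlated across the views and others only weakly. A good representation with $L$ dimensions should describe $L$ different causes. The standard way to learn one without labels is to maximize the correlation between features of the two views, under a constraint that keeps the features from repeating each other.

In canonical correlation analysis (CCA) and its deep extension (DCCA, \citealp{Andrew13}), the constraint is that the features of each view be uncorrelated. This does not prevent repetition once the encoders are nonlinear. If $X_1$ and $X_2$ are factors with cross-view correlation $\rho$, then $X_1X_2$ is uncorrelated with both and has cross-view correlation $\rho^2$. DCCA selects it ahead of every factor whose correlation is below $\rho^2$. Identifiability theorems for nonlinear CCA accordingly assume a dominance condition of the form $\rho_L>\rho_1^2$ \citep{Han25,Han26}, or equal correlations \citep{Klindt26}.

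\citet{Wang16} found in experiments that the uncorrelatedness constraint is essential to the success of DCCA. They closed by suggesting that independence of the learned dimensions might be a better constraint still. The resulting problem has no spectral solution. Its feasible set is not convex, it contains features with arbitrary marginal laws, and an encoder may distort a strong factor slightly to make room for a redundant feature. We are not aware of an earlier analysis of its global maximizers outside the dominance regime.

This paper makes three contributions, summarized in Table~\ref{t:thresholds}. First, we show that for discrete factors independence makes the threshold exponentially small, and removes it altogether when $L\rho_1$ is small. Both statements are sharp up to constants (Theorem~\ref{thm:discrete}). Second, we show that for Gaussian factors independence lowers the threshold for exact recovery by at most one tenth, and by exactly one tenth in the limit of weak correlation. In that limit, approximate recovery persists at any fixed fraction of $\rho_1^2$ (Theorem~\ref{thm:gauss}). Third, we apply these results to time-lagged views. Independent two-state Markov chains with arbitrary rates are recovered at every sufficiently long lag, while Ornstein--Uhlenbeck processes whose rates differ by a factor of $2.2$ or more are recovered exactly at no lag (Corollary~\ref{cor:lag}). The proofs are in Appendices~\ref{app:budget}--\ref{app:constructions}.

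\begin{table}[t]
\centering
\caption{Threshold on $\rho_L$ above which the $L$ leading factors are recovered exactly, for all dimensions and all spectra with $\rho_1=\rho$. Asymptotics are as $\rho\to0$.}
\label{t:thresholds}
\begin{tabular}{l|c|c}
\hline
Factors & Uncorrelated features & Independent features \\
\hline\hline
Fair bits & $\rho^2$ & $\exp(-\Theta(1/\rho))$ \\
Gaussian & $\rho^2$ & $(9/10+o(1))\,\rho^2$ \\
\hline
\end{tabular}
\end{table}

\section{Multi-view feature learning with independent factors}
\label{sec:objectives}

In this section we describe the data model and the two objectives.

\paragraph{Notation} For random variables and vectors, $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ are the norm and inner product of $L^2$, and $\norm{\cdot}_p$ is the $L^p$ norm. The Euclidean norm is $|\cdot|$. A variable is \emph{standardized} if it has mean $0$ and variance $1$. The views are $\x$ and $\y$. The encoders $\f=(f_1,\dots,f_L)$ and $\g=(g_1,\dots,g_L)$ are arbitrary measurable functions of $\x$ and $\y$ respectively, and we identify them with their outputs. We make the following assumption throughout.
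\begin{itemize}
\item \textbf{A1}: There are $d\ge L$ independent pairs $(X_j,Y_j)$ of standardized variables, called factors. Each is the leading canonical pair of its own joint law: $\E[Y_j|X_j]=\rho_jX_j$, $\E[X_j|Y_j]=\rho_jY_j$, and the map $\psi\mapsto\E[\psi(Y_j)|X_j]$ has norm $\rho_j'\le\rho_j$ on the functions orthogonal to $1$ and $Y_j$. We have $1>\rho_1\ge\dots\ge\rho_d\ge\rho_{d+1}:=0$ and $\rho_L>\rho_{L+1}$. The views are one-to-one Borel functions of $(X,\xi)$ and $(Y,\xi')$, where the private noises $\xi,\xi'$ are uniform and independent of each other and of the factors.
\end{itemize}
The mixing functions play no further role, since an encoder can invert them. Because of the noise, encoders may also be randomized. We write $X_{1:L}=(X_1,\dots,X_L)$ and
\[
\Theta(\f,\g)=\sum_{i=1}^L\E[f_ig_i],\qquad \Theta^*=\Theta(X_{1:L},Y_{1:L})=\sum_{j=1}^L\rho_j .
\]
A method \emph{recovers the factors} if its optimal value is $\Theta^*$ and every maximizer has the form $\f=\OO X_{1:L}$, $\g=\OO Y_{1:L}$ with $\OO$ orthogonal.

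\subsection{Deep canonical correlation analysis (DCCA)}

At the population level, DCCA maximizes $\Theta$ over encoders whose coordinates are standardized and uncorrelated. The solutions are the leading singular functions of the operator $\calC g=\E[g|\x]$ \citep{Lancaster58,Michaeli16}. Under \textbf{A1} this operator is a tensor product, so its singular values are products of those of the factors. For $L\ge2$, DCCA thus recovers binary factors if and only if $\rho_L>\rho_1\rho_2$, and jointly Gaussian factors if and only if $\rho_L>\rho_1^2$.

\subsection{CCA with independent features (IndCCA)}

Call an encoder \emph{admissible} if its coordinates are standardized and mutually independent. We study
\begin{equation}\label{e:ind}
\max_{\f,\g}\ \Theta(\f,\g)\qquad\text{s.t.}\quad \f\text{ and }\g\text{ are admissible.}
\end{equation}
The true factors are admissible, so IndCCA recovers them whenever DCCA does.

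\paragraph{Interpretations} An encoder that copies the strong factors exactly can extract nothing more from them. The question is whether it can profit from copying them imperfectly, and our proofs compare that profit with its cost. It matters that the independence is mutual. For fair bits, the features $X_1$, $X_2$, $X_1X_2$ are pairwise independent.

\section{Related work}
\label{sec:related}

We review work on identifiability, on redundancy in spectral methods, and on sums of independent variables.

\subsection{Identifiability of CCA-like objectives}

The closest results are those of \citet{Han25,Han26}, who prove affine and subspace identifiability for nonlinear CCA by orthogonal polynomial expansions under the dominance condition. \citet{Klindt26} constrain the features to be standard Gaussian and prove linear identifiability for Gaussian factors with equal correlations. Their proof uses only that the features are white. Problem \eqref{e:ind} leaves the marginals free, and our counterexamples exploit this freedom. \citet{Lyu22} identify the shared block of factors up to an invertible map, and use independence to separate it from the private block. Work on nonlinear independent component analysis identifies individual sources from temporal or multi-view data by modeling the dependence between views \citep{Hyvarinen17,Gresele19}.

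\subsection{Redundancy in spectral methods}

\citet{Sprekeler14} and \citet{Blau17} remove redundant features one at a time. Each new feature must be unpredictable from, or orthogonal to nonlinear functions of, the earlier ones. Since the earlier features are frozen, the trade-off described above does not arise. Our subject is the joint objective, in which all features are trained together as they are in DCCA.

\subsection{Other related results}

\citet{FKN02} showed that a Boolean function close to a linear function is close to a function of one coordinate. \citet{Jendrej15} and \citet{Rubinstein15} extended this to general independent summands. Lemma~\ref{lem:fkn} is a version of their results for finite laws. Bounding low-degree weight by entropy is the idea behind the level-$k$ inequalities \citep{ODonnell14}. In the Gaussian case we use the decomposition theorem of \citet{Cramer36}, de Bruijn's identity \citep{Stam59}, and the superadditivity of Fisher information \citep{Carlen91}. The new step in both cases is to divide a single error budget among all the features, which removes the dependence on dimension.

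\section{Results}
\label{sec:results}

We treat discrete factors in Section~\ref{sec:discrete}, continuous factors in Section~\ref{sec:continuous}, and time-lagged views in Section~\ref{sec:lag}.

\subsection{Discrete factors}
\label{sec:discrete}

A law is \emph{indecomposable} if it is not the law of a sum of two independent nonconstant variables. The support of such a sum contains two pairs of points with the same difference. Hence every two-point law is indecomposable, and so is every law on a finite set whose pairwise distances are distinct.
\begin{itemize}
\item \textbf{A2}: The laws of all $X_j$ and $Y_j$ belong to a fixed finite set $\calM$ of finitely supported indecomposable laws.
\end{itemize}

\begin{thm}\label{thm:discrete}
Let $\ell=\min\{L,\log(e/\rho_L)\}$.
\begin{itemize}
\item[(a)] Assume \textbf{\emph{A2}}. There are $a,C>0$, depending only on $\calM$, such that IndCCA recovers the factors whenever
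\[
\rho_1\ell\le a\qquad\text{and}\qquad\rho_j'\le a\rho_j\ \text{ for all }j.
\]
In that case, for every admissible pair with $\Theta(\f,\g)\ge\Theta^*-\epsilon$ there is a signed permutation matrix $\boldsymbol\Pi$ with
\begin{equation}\label{e:stable}
\norm{\f-\boldsymbol\Pi X_{1:L}}^2\le\frac{C\epsilon}{\rho_L-\rho_{L+1}} .
\end{equation}
\item[(b)] Suppose that the factors are fair bits, that $\rho_1\ell\ge6$, and that the first $\lceil5/\rho_1\rceil$ correlations are equal. Then the value of IndCCA exceeds $\Theta^*$.
\end{itemize}
\end{thm}

For binary factors $\rho_j'=0$, so only the first condition in (a) matters. For fair bits the threshold lies between $e^{1-6/\rho}$ and $e^{1-a/\rho}$. Taking $\epsilon=0$ in \eqref{e:stable} shows that each feature is a single factor up to sign, even if some leading correlations coincide.

The bound also covers approximate independence. Suppose that $\f$ has standardized coordinates and that its law is within $2$-Wasserstein distance $\epsilon'$ of the product of its marginals. Additional private noise then couples $\f$ to an admissible encoder at distance at most $\epsilon'$. Replacing $\f$ by this encoder changes $\Theta$ by at most $\rho_1\sqrt L\,\epsilon'$.

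\subsection{Continuous factors}
\label{sec:continuous}

\begin{thm}\label{thm:gauss}
Let each pair $(X_j,Y_j)$ be jointly Gaussian. The constants below do not depend on $L$ or $d$.
\begin{itemize}
\item[(a)] The value of IndCCA exceeds $\Theta^*$ if
\begin{equation}\label{e:fail}
(\rho_1^2-\rho_L)\,(9+2\rho_L/\rho_1)>\rho_L(1-\rho_L).
\end{equation}
This holds in particular if $\rho_L\le\max\{\frac9{10}\rho_1^2,\ \rho_1^{11/5}\}$.
\item[(b)] For every $\eta>0$ there is $\rho_0>0$ such that IndCCA recovers the factors if $\rho_1\le\rho_0$ and $\rho_L\ge(\frac9{10}+\eta)\rho_1^2$. There is also an absolute constant $c_0>0$ such that, for every $\rho_1<1$, it recovers them if $\rho_L\ge(1-c_0(1-\rho_1))\rho_1^2$.
\item[(c)] For all $\theta,\eta>0$ there is $\rho_0>0$ with the following property. If $\rho_1\le\rho_0$ and $\rho_L-\rho_{L+1}\ge\theta\rho_1^2$, then every admissible pair with $\Theta(\f,\g)\ge\Theta^*$ satisfies
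\[
\frac1L\min_{\mathbf W\in\mathbb R^{L\times L}}\norm{X_{1:L}-\mathbf W\f}^2\le\eta .
\]
\end{itemize}
\end{thm}

The encoder behind (a) rotates the strongest and the weakest factor by $45^\circ$ and gives the two results opposite skewness. Their sum remains the strong factor to first order. Their difference is the weak factor plus a small multiple of $3(X_1^2-1)+(X_L^2-1)$. The profitable term $X_1^2-1$ carries $9/10$ of the variance of this perturbation, and (b) shows that as $\rho_1\to0$ no encoder in any dimension does better.

By (c), the failure in (a) is only a small distortion when correlations are weak. For DCCA, the error in (c) can be arbitrarily close to $1$ for any $\theta<1$: take $m$ factors of correlation $\rho_1$, let the others have correlation $\theta\rho_1^2$, and set $L=d=m+m(m+1)/2$.

In linear independent component analysis, one Gaussian source does no harm if the others are non-Gaussian. The next result shows that this condition does not suffice here.

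\begin{prop}\label{prop:score}
Suppose that $L\ge2$, that each pair $(X_j,Y_j)$ is exchangeable, that $X_L$ is Gaussian, and that $X_1$ has a non-Gaussian density $p$ with finite Fisher information. Let $\chi(x)=-p'(x)/p(x)-x$. If $\rho_L<\operatorname{corr}(\chi(X_1),\chi(Y_1))$, then the value of IndCCA exceeds $\Theta^*$.
\end{prop}

\subsection{Time-lagged views}
\label{sec:lag}

Let the views be observations at times $0$ and $t$ of $d$ independent stationary reversible Markov processes. Let $\lambda_j<\lambda_j'$ be the two smallest nonzero relaxation rates of process $j$, counted with multiplicity, with $\lambda_j'=\infty$ for a two-state chain. Order the processes by $\lambda_j$, and assume $\lambda_L<\lambda_{L+1}$ if $d>L$. Suppose that the slowest eigenfunction of each process is one-to-one, and take it as the factor.

\begin{cor}\label{cor:lag}
For finite-state chains satisfying \textbf{\emph{A2}}, IndCCA recovers the $L$ slowest factors, one per feature, whenever
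\[
t\ \ge\ \max\Big\{\frac2{\lambda_1}\log\frac{2\lambda_L}{a\lambda_1},\ \max_j\frac{\log(1/a)}{\lambda_j'-\lambda_j}\Big\}.
\]
For Ornstein--Uhlenbeck processes with $\lambda_L\ge2.2\,\lambda_1$, it recovers the factors at no lag.
\end{cor}

\begin{proof}
We have $\rho_j=e^{-\lambda_jt}$ and $\rho_j'=e^{-\lambda_j't}$, so $\rho_1\ell\le(1+\lambda_Lt)e^{-\lambda_1t}\le2(\lambda_L/\lambda_1)e^{-\lambda_1t/2}$. Apply Theorems~\ref{thm:discrete}(a) and~\ref{thm:gauss}(a).
\end{proof}

In comparison, DCCA fails for both kinds of process, at every lag, once $\lambda_L\ge\lambda_1+\lambda_2$.

\section{Conclusion}
\label{sec:conclusion}

We have analyzed the global maximizers of DCCA with independence in place of uncorrelatedness. The stronger constraint does recover factors that DCCA misses, by a margin that depends on the law of the factors. A finite indecomposable factor cannot be divided between two independent features without a proportional loss, and exponentially weaker factors are then recovered exactly. A Gaussian factor can be divided at no cost, and the threshold for exact recovery moves by at most one tenth.

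Several questions remain. The constants $a$, $\rho_0$ and $c_0$ come from compactness arguments and are not explicit. Theorem~\ref{thm:discrete}(a) needs $\rho_1\le a$. We have not determined the constant in its exponent, or the exact Gaussian threshold at a fixed $\rho_1$. Finally, our results concern the population objective, and they do not say how to enforce independence from minibatches.

\appendix

\section{Analysis of the objective}
\label{app:budget}

Let $\calT=(\calC\calC^*)^{1/2}$ and $\Phi(\f)=\sum_i\ip{f_i}{\calT f_i}$. Define $\Phi'(\g)$ in the same way from $(\calC^*\calC)^{1/2}$. The polar decomposition of $\calC$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:sym}
2\Theta(\f,\g)\le\Phi(\f)+\Phi'(\g).
\end{equation}
Our assumptions treat the views alike, so it is enough to bound $\Phi$. The operator $\calT$ averages out the noise and acts as a tensor product on the factors. Its $j$th component fixes constants, multiplies $X_j$ by $\rho_j$, and has norm $\rho_j'$ on the orthogonal complement of these two functions.

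For admissible $\f$, set
\[
b_{ij}=\E[f_iX_j],\qquad n_i=f_i-\sum_{j\le d}b_{ij}X_j,\qquad
\delta_j=1-\sum_ib_{ij}^2=\Big\lVert X_j-\sum_ib_{ij}f_i\Big\rVert^2,
\]
\[
N=\sum_i\norm{n_i}^2,\quad N'=\sum_{j>L}(1-\delta_j),\quad
H=\sum_i\ip{n_i}{\calT n_i},\quad \Lambda=\sum_{j\le L}(\rho_j-\rho_L)\delta_j .
\]
Here $H$ is the profit from the nonlinear parts, and $\Lambda$ is the cost of copying the strong factors imperfectly. Since $\sum_i\norm{f_i}^2=L$, we have $\sum_{j\le L}\delta_j=N+N'$. Since $\Phi(\f)=\sum_j\rho_j(1-\delta_j)+H$, it follows that
\begin{equation}\label{e:budget}
\Theta^*-\Phi(\f)\ \ge\ \Lambda-H+\rho_LN+(\rho_L-\rho_{L+1})N'.
\end{equation}

\begin{lem}\label{lem:crit}
Suppose that for some $c<\rho_L$, all admissible encoders of both views satisfy $H\le\Lambda+cN$. Then IndCCA recovers the factors. Moreover, $\Theta(\f,\g)\ge\Theta^*-\epsilon$ implies $(\rho_L-c)N+(\rho_L-\rho_{L+1})N'\le2\epsilon$.
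\end{lem}

\begin{proof}
The last claim and the bound $\Theta\le\Theta^*$ follow from \eqref{e:sym} and \eqref{e:budget}. At a maximizer $N=N'=0$ in both views, so $\f=\OO X_{1:L}$ and $\g=\OO'Y_{1:L}$ with orthogonal $\OO,\OO'$. Then $\sum_{j\le L}\rho_j(\OO^\top\OO')_{jj}=\Theta^*$, which forces $\OO=\OO'$.
\end{proof}

\section{Analysis of discrete factors}
\label{app:discrete}

In this appendix $\beta$ is the smallest mass of an atom and $\gamma$ the smallest distance between atoms, over all laws in $\calM$. The letter $C$ denotes constants that depend only on $\calM$. A function $u$ of independent variables has an orthogonal Hoeffding decomposition $u=\sum_Au_A$, where $u_A$ depends only on the coordinates in $A$ and has mean zero in each of them. We use the following form of the general hypercontractivity theorem.

\begin{lem}[{\citealp[Chapter~10]{ODonnell14}}]\label{lem:hyper}
On a product of finite probability spaces whose atoms have mass at least $\beta$, every $u$ satisfies $\norm{u}_p^2\le\sum_A(p/\beta)^{|A|}\norm{u_A}^2$ for $p\ge2$.
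\end{lem}

Indecomposability enters only through the next lemma.

\begin{lem}\label{lem:fkn}
There is $\kappa=\kappa(\calM)$ with the following property. If $X$ is standardized with law in $\calM$, and $V_1,\dots,V_n\in L^2$ are independent and centered, then $\min_k\norm{X-V_k}^2\le\kappa\norm{X-\sum_iV_i}^2$.
\end{lem}

\begin{proof}
We first show that there is $K$ such that any two independent centered variables satisfy
\begin{equation}\label{e:two}
\min\{\norm U^2,\norm V^2\}\le K\delta,\qquad\text{where }\delta=\norm{X-U-V}^2.
\end{equation}
Otherwise there is a sequence, with the law of $X$ fixed, along which $\delta/\min\{\norm U^2,\norm V^2\}\to0$. Since $\norm U^2+\norm V^2\le(1+\sqrt\delta)^2$, we have $\delta\to0$. Along a subsequence, $U$ and $V$ converge in law to independent centered variables whose sum has the law of $X$. One of the limits is constant, so we may assume that $V\to0$ and $U-X\to0$ in probability.

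Let $x_-$ and $x_+$ be the extreme atoms of $X$, let $\Delta(\cdot)$ be the distance to its support, and let $V'$ be a copy of $V$ independent of $(U,V)$. Eventually $\PP(|U-x_\pm|\le\gamma/8)\ge\beta/2$ and $\PP(|V'|\le\gamma/8)\ge1/2$. Suppose that $|V'|\le\gamma/8$. If $V\ge V'$ and $|U-x_+|\le\gamma/8$, then $x_+$ is the atom nearest to both $U+V$ and $U+V'$, so
\[
|V-V'|\le\Delta(U+V)+\Delta(U+V').
\]
The same holds if $V<V'$ and $|U-x_-|\le\gamma/8$. As $\E\,\Delta(U+V)^2\le\delta$, we obtain
\[
4\delta\ge\tfrac\beta2\,\E\big[(V-V')^2;\ |V'|\le\gamma/8\big]\ge\tfrac\beta4\norm V^2 .
\]
This contradiction proves \eqref{e:two}.

Now let $\delta=\norm{X-\sum_iV_i}^2$. Let $k$ be the first index with $\sum_{i\le k}\norm{V_i}^2>K\delta$, or $k=n$ if there is none. Then $\sum_{i<k}\norm{V_i}^2\le K\delta$, and $\sum_{i>k}\norm{V_i}^2\le K\delta$ by \eqref{e:two}. Hence $\norm{X-V_k}^2\le(2+4K)\delta$.
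\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}(a)]
Let $S=\{j:\rho_j\ge2\rho_L\}$ and $D=\sum_{j\in S}\rho_j\delta_j$. Then $|S|\le L$ and $D\le2\Lambda$. We take $a\le\beta/8$, and note that $\rho_1\le a$ because $\ell\ge1$. Our goal is
\begin{equation}\label{e:goal}
H\le Ca\,(D+\rho_LN).
\end{equation}
Write $\E[f_i|X]=\sum_Af_{i,A}$, $f_{i,j}^\perp=f_{i,\{j\}}-b_{ij}X_j$, and $\rho^A=\prod_{j\in A}\rho_j$. Then
\[
H\le\sum_{i,j}\rho_j'\norm{f_{i,j}^\perp}^2+\sum_i\sum_{|A|\ge2}\rho^A\norm{f_{i,A}}^2 .
\]
Every term that involves an index outside $S$ has coefficient at most $2a\rho_L$. Therefore
\begin{equation}\label{e:split}
H\le2a\rho_LN+a\sum_{j\in S}\rho_j\sum_i\norm{f_{i,j}^\perp}^2+\sum_iG_i,
\qquad G_i=\sum_{A\subseteq S,\,|A|\ge2}\rho^A\norm{f_{i,A}}^2 .
\end{equation}

\paragraph{Bounding the single-factor terms.} For each $j\le L$, Lemma~\ref{lem:fkn} with $V_i=b_{ij}f_i$ gives an index $i(j)$ such that
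\[
\norm{X_j-b_{i(j)j}f_{i(j)}}^2=1-b_{i(j)j}^2\le\kappa\delta_j.
\]
Call $j$ \emph{matched} to $i(j)$ if $\kappa\delta_j<1/2$. Since $\sum_jb_{ij}^2\le1$, at most one $j$ is matched to each $i$. Let $M_i$ be the set of $j\in S$ matched to $i$, so that $|M_i|\le1$.

For matched $j$, round $b_{i(j)j}f_{i(j)}$ to the nearest atom $\tilde X_j$ of $X_j$. By Markov's inequality, $\PP(\tilde X_j\ne X_j)\le C\delta_j$. Let $\psi$ range over an orthonormal basis of the centered functions of $X_j$. There are at most $1/\beta$ of them, each bounded by $\beta^{-1/2}$. For $i\ne i(j)$, independence gives $\E[f_i\psi(\tilde X_j)]=0$. Bessel's inequality applied to $\psi(X_j)-\psi(\tilde X_j)$ then gives the first of the bounds
\begin{equation}\label{e:single}
\sum_{i:\,j\notin M_i}\norm{f_{i,\{j\}}}^2\le C\delta_j,\qquad\sum_i\norm{f_{i,j}^\perp}^2\le C\delta_j\qquad(j\in S).
\end{equation}
The second follows because $\norm{f_{i(j),j}^\perp}^2\le1-b_{i(j)j}^2$. For unmatched $j$, both sums are at most $1/\beta$ while $\delta_j\ge1/(2\kappa)$, so \eqref{e:single} holds again. The middle term of \eqref{e:split} is thus at most $CaD$.

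\paragraph{Bounding the excess information.} For $j\in S$ let $\theta_j=\frac12\sqrt{\rho_j/\rho_1}$. Independently for each $j$, let $U_j$ equal $X_j$ with probability $\theta_j$ and a fresh copy of $X_j$ otherwise. Then $U=(U_j)_{j\in S}$ has the law of $X_S$. Define the conditional mutual information $I_i=I(f_i;U\,|\,U_{M_i})$. The features are independent, so
\[
\sum_iI(f_i;U)\le I(\f;U)\le I(X_S;U)=\sum_{j\in S}I(X_j;U_j).
\]
Subtracting $\sum_iI(f_i;U_{M_i})$ and using the Markov chain $f_i-X_j-U_j$, we get
\[
\sum_iI_i\le\sum_{j\in S\text{ matched}}I(X_j;U_j\,|\,f_{i(j)})+\sum_{j\in S\text{ unmatched}}I(X_j;U_j).
\]
The $\chi^2$ divergence between any two rows of the channel $X_j\to U_j$ is at most $4\theta_j^2/\beta$, and hence so is their relative entropy. This bounds each unmatched term by $C\theta_j^2\delta_j$. A matched term is at most the expected relative entropy between the rows indexed by $X_j$ and by $\tilde X_j$, because $\tilde X_j$ is a function of $f_{i(j)}$. It too is at most $C\theta_j^2\delta_j$. Therefore
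\begin{equation}\label{e:info}
\sum_iI_i\le CD/\rho_1 .
\end{equation}

\paragraph{Bounding $G_i$.} Fix $i$ with $G_i>0$. Set $r=4\rho_1$, $q=2\ell$, $\sigma=r\sqrt{G_i}/\beta$, and
\[
u=\sum_{A\subseteq S,\,|A|\ge2}r^{|A|}\theta^Af_{i,A}(U).
\]
Since $\E[f_{i,A}(U)|X]=\theta^Af_{i,A}(X)$ and $r\theta_j^2=\rho_j$, we have $\E[f_iu]=G_i$. Also $\E[u|U_{M_i}]=0$, because $|M_i|\le1$. For $2\le p\le q$ we have $pr\le8a\le\beta$, so Lemma~\ref{lem:hyper} gives
\[
\norm u_p^2\le\sum_{A\subseteq S,\,|A|\ge2}(pr/\beta)^{|A|}\rho^A\norm{f_{i,A}}^2\le p^2\sigma^2 .
\]
Let $u'$ be $u$ clipped to $[-B,B]$, where $B=eq\sigma/\beta$, and let $u''=u-u'$. Then $\norm{u'}_p\le Cp\sigma$ for all $p\ge2$. If $\ell=L$, then $\norm u_\infty\le\beta^{-|S|/q}\norm u_q\le B$ and $u''=0$. Otherwise $\norm{u''}^2\le B^{2-q}\norm u_q^q\le B^2e^{-q}$. In both cases $\norm{u''}^2\le B^2\rho_L$. We write $u=w'+w''$, where $w'=u'-\E[u'|U_{M_i}]$ and $w''=u''-\E[u''|U_{M_i}]$.

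Conditioning on $U_{M_i}$ multiplies absolute moments by at most $1/\beta$. So $w'$ is conditionally centered and subexponential:
\[
\log\E[e^{\lambda w'}|U_{M_i}]\le C\sigma^2\lambda^2\qquad\text{for }|\lambda|\le1/(C\sigma).
\]
Let $K$ be the relative entropy of the law of $U$ given $(f_i,U_{M_i})$ with respect to its law given $U_{M_i}$, so that $\E K=I_i$. The variational formula for relative entropy gives $|\E[w'|f_i,U_{M_i}]|\le C\sigma\max\{\sqrt K,K\}$. The left side is also at most $2B$, so its square is at most $Cq\sigma^2K$. Hence
\[
|\E[f_iw']|\le C\sigma\sqrt{qI_i}.
\]
For the remainder,
\[
|\E[f_iw'']|\le\norm{u''}\,\big\lVert\E[f_i|U]-\E[f_i|U_{M_i}]\big\rVert\le B\sqrt{\rho_LR_i},
\qquad R_i=\sum_{A\subseteq S,\,A\not\subseteq M_i}\norm{f_{i,A}}^2 .
\]
Adding the two bounds, dividing by $\sqrt{G_i}$ and squaring gives $G_i\le C\rho_1^2(qI_i+q^2\rho_LR_i)$.

\paragraph{Combining the bounds.} By \eqref{e:single}, $\sum_iR_i\le N+C\sum_{j\in S}\delta_j\le N+CD/\rho_L$. With \eqref{e:info} and $\rho_1q\le2a$, this yields $\sum_iG_i\le Ca(D+\rho_LN)$, and \eqref{e:goal} follows. We choose $a$ so that $Ca\le1/2$ in \eqref{e:goal}. Lemma~\ref{lem:crit} then applies with $c=\rho_L/2$. It gives recovery, together with $\sum_{j\le L}\delta_j\le4\epsilon/(\rho_L-\rho_{L+1})$.

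Finally, extend the matching to a permutation and choose signs so that paired variables have nonnegative correlation. A matched $j$ contributes $2(1-|b_{i(j)j}|)\le2\kappa\delta_j$ to the left side of \eqref{e:stable}. An unmatched $j$ contributes at most $2\le4\kappa\delta_j$. This proves \eqref{e:stable}.
\end{proof}

\section{Analysis of Gaussian factors}
\label{app:gauss}

In this appendix $X$ is standard Gaussian, $C$ denotes absolute constants, and $C_\eta\ge1$ denotes constants that depend only on $\eta$. Fix $S\subseteq\{1,\dots,d\}$. The second chaos of $X_S$ consists of the variables $q=X_S^\top\M X_S-\tr\M$ with $\M$ symmetric, and $\norm q^2=2\tr\M^2$. Let $Q_i$ be the squared norm of the projection of $f_i$ on this space. Put $Q=\sum_iQ_i$ and $D=\sum_{j\in S}\delta_j$. Uncorrelated features can have $Q=N>0$ and $D=0$. Independent features obey the following inequality.

\begin{thm}\label{thm:key}
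For every $\eta>0$, all $d$, $L$ and $S$, and every admissible $\f$,
\[
Q\le\min\big\{(\tfrac9{10}+\eta)N,\ \eta L\big\}+C_\eta D .
\]
\end{thm}

We use two classical results. By the theorem of \citet{Cramer36}, if a sum of two independent variables is Gaussian, then both are Gaussian, possibly degenerate. By de Bruijn's identity \citep{Stam59}, if $W\in L^2$ and $G$ is an independent standard Gaussian vector, then the derivative in $t>0$ of the entropy of $W+\sqrt tG$ is half its Fisher information. We also use the bound
\begin{equation}\label{e:kl}
\KL(W+G\,\|\,W'+G)\le\tfrac12\norm{W-W'}^2,
\end{equation}
which follows from the convexity of relative entropy. We first treat two features and then reduce the general case to it. Let $h(x)=(x^2-1)/\sqrt2$.

\begin{lem}\label{lem:pair}
Let $f,f'$ be independent and standardized, let $\alpha^2+\beta^2=1$, and put $\Sigma=\alpha f+\beta f'$ and $\Gamma=\beta f-\alpha f'$. Let $\calG$ be a finite-dimensional space of centered jointly Gaussian variables, and let $\zeta\in\calG$ have variance $1$. Then
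\[
|\E[\Gamma h(\zeta)]|\le\big(\tfrac3{\sqrt{10}}+\eta\big)\dist(\Gamma,\calG)+C_\eta\norm{\Sigma-\zeta}.
\]
\end{lem}

\begin{proof}
Write $\nu=\dist(\Gamma,\calG)$ and $e=\norm{\Sigma-\zeta}$. Since $h(\zeta)\perp\calG$, the left side is at most $\nu\le1$. If the lemma fails, there is therefore a sequence along which $e/\nu\to0$ and
\begin{equation}\label{e:contra}
|\E[\Gamma h(\zeta)]|>\big(\tfrac3{\sqrt{10}}+\eta\big)\nu .
\end{equation}
Pass to a subsequence on which $(\alpha,\beta)$ and the law of $(f,f')$ converge. In the limit $\zeta=\alpha f+\beta f'$, with $f,f'$ independent and centered. If $\alpha\beta=0$ in the limit, then $\Gamma$ and $\zeta$ are independent there. Otherwise $(f,f')$ is Gaussian by Cram\'er's theorem. In both cases the limit of $\Gamma h(\zeta)$ has mean zero. These products are bounded in $L^{4/3}$, so $\E[\Gamma h(\zeta)]\to0$, and \eqref{e:contra} forces $\nu\to0$.

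We have $|\E[\Gamma\zeta]|=|\E[\Gamma(\zeta-\Sigma)]|\le e$. Let $\omega$ be the normalized projection of $\Gamma$ on the orthogonal complement of $\zeta$ in $\calG$. Then $\Gamma=\omega+\nu u$ with $\norm u\to1$. The variables $A=\alpha\zeta+\beta\omega$ and $A'=\beta\zeta-\alpha\omega$ are independent standard Gaussians, and in $L^2$
\[
f=A+\beta\nu u+o(\nu),\qquad f'=A'-\alpha\nu u+o(\nu).
\]
Along a further subsequence, $\E[u|\zeta,\omega]$ converges weakly in the Gaussian $L^2$ space of the plane to a function $\bar u$ with $\norm{\bar u}\le1$.

Let $\phi,\psi$ be bounded, with two bounded derivatives and Gaussian mean zero. By independence, $\E[\phi(f)\psi(f')]=\E\phi(f)\,\E\psi(f')=O(\nu^2)$. By Taylor's formula, the same quantity equals $\nu\,\E[u\,\partial_\omega(\phi(A)\psi(A'))]+o(\nu)$. Hence, with the limiting values of $\alpha$ and $\beta$,
\[
\E\big[\bar u\,\partial_\omega(\phi(A)\psi(A'))\big]=0 .
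\]
By approximation this holds for polynomials of Gaussian mean zero. So $\bar u$ is orthogonal to $P_1=\partial_\omega[(A^2-1)A']$ and $P_2=\partial_\omega[A(A'^2-1)]$. With $m_1=2\alpha\beta$ and $m_2=\beta^2-\alpha^2$, we have
\begin{align*}
\alpha P_1+\beta P_2&=m_2(\zeta^2-1)-m_1\zeta\omega,\\
2(\beta P_1-\alpha P_2)&=m_1(\zeta^2-1)+4m_2\zeta\omega-3m_1(\omega^2-1).
\end{align*}
Let $x,y,z$ be the inner products of $\bar u$ with $\zeta^2-1$, $\zeta\omega$ and $\omega^2-1$. Then $m_2x=m_1y$ and $m_1x+4m_2y=3m_1z$. If $m_1=0$, then $x=0$. Otherwise $3z=(1+4m_2^2/m_1^2)x$. In both cases $|z|\ge|x|/3$. Bessel's inequality gives $(x^2+z^2)/2\le1$, so $x^2/2\le9/10$. But $\E[\Gamma h(\zeta)]/\nu\to x/\sqrt2$, which contradicts \eqref{e:contra}.
\end{proof}

\paragraph{Dividing the error among the features.} Let $\B_0=(b_{ij})_{i\le L,\,j\in S}$. The matrix $\I-\B_0^\top\B_0$ is positive semidefinite with trace $D$. Append the rows of its square root to $\B_0$, obtaining a matrix $\B$ with rows $\bb_i^\top$ and $\B^\top\B=\I$. Append $|S|$ fresh standard Gaussians to $\f$, obtaining $\bar\f$. Set
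\[
r=\B(X_S-\B^\top\bar\f),\qquad W=\bar\f+r .
\]
Then $\norm r^2=2D$ and $\B^\top W=X_S$. For $t\in[1,2]$ let $U=W+\sqrt tG$, with $G$ an independent standard Gaussian vector. Let $p_t$ be the density of $U$ and $p_{t,i}$ that of $U_i$, and define
\[
J_i(t)=\big\lVert\partial_i\log p_t(U)-(\log p_{t,i})'(U_i)\big\rVert^2,\qquad e_i^2=\norm{r_i}^2+\int_1^2J_i(t)\,dt .
\]
The marginal score is the conditional expectation of the joint score given $U_i$. So $\sum_iJ_i(t)$ is the Fisher information of $U$ minus the sum of those of its coordinates. By de Bruijn's identity it equals $-2\frac{d}{dt}\KL(p_t\|\prod_ip_{t,i})$. The product of the marginals minimizes this relative entropy among product laws, and $\bar\f+G$ has a product law. By \eqref{e:kl}, the relative entropy at $t=1$ is therefore at most $D$. We conclude that
\begin{equation}\label{e:share}
\sum_ie_i^2\le4D .
\end{equation}

\begin{lem}\label{lem:off}
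Let $i\le L$ and $\nu_i=\norm{n_i}$, and let $q=X_S^\top\M X_S-\tr\M$ have norm $1$. Then
\begin{align}
|\E[f_iq]|&\le\eta+C_\eta e_i,\label{e:off1}\\
|\E[f_iq]|&\le\big(C|\bb_i^\top\M\bb_i|+\eta\big)\nu_i+C_\eta e_i.\label{e:off2}
\end{align}
\end{lem}

\begin{proof}
The vector $Z=\B^\top U=X_S+\sqrt t\,\B^\top G$ has law $\calN(0,(1+t)\I)$. Let $F=Z^\top\M Z-(1+t)\tr\M$. As a Gaussian quadratic form, it satisfies $\norm F_4\le C$. We have $\E[F|W]=q$, and $\E[G_iF]=0$ because $G_iF$ is an odd function of a centered Gaussian vector. Hence
\begin{equation}\label{e:transfer}
|\E[f_iq]-\E[U_iF]|\le\norm{r_i}\le e_i .
\end{equation}

\paragraph{Bounding a general feature.} Since $|\E[f_iq]|\le1$, it suffices for \eqref{e:off1} to show that $\E[f_iq]\to0$ along any sequence of instances with $e_i\to0$. The dimensions may vary along the sequence. Choose $t$ with $J_i(t)\le e_i^2$. Let $\Psi(u)$ be the square root of the conditional density of the other coordinates of $U$ given $U_i=u$. It is a unit vector in $L^2$ of Lebesgue measure, and
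\[
\int\norm{\Psi'(u)}^2p_{t,i}(u)\,du=J_i(t)/4\to0 .
\]
On each bounded interval $p_{t,i}$ is bounded below uniformly, since $W_i$ is bounded in $L^2$. So $\norm{\Psi(u)-\Psi(0)}\to0$ locally uniformly in $u$. As $U_i$ is tight, the law of $U$ is within total variation distance $o(1)$ of a law under which $U_i$ is independent of the other coordinates.

The vector $V=Z-\bb_iU_i$ is a function of those other coordinates, and
\[
F=F_0+2U_iF_1+(\bb_i^\top\M\bb_i)U_i^2,\qquad F_0=V^\top\M V-(1+t)\tr\M,\quad F_1=\bb_i^\top\M V .
\]
Along a subsequence, the numbers $|\bb_i|$ and $\bb_i^\top\M\bb_i$ converge, and the tight vector $(U_i,F_0,F_1,\bb_i^\top V)$ converges in law. In the limit $U_i$ is independent of the other three entries. The limits of $U_i$ and $F_1$ are centered, since these variables are centered and bounded in $L^2$. If $|\bb_i|\to0$, then $F=F_0$ in the limit. Otherwise $|\bb_i|^2U_i+\bb_i^\top V=\bb_i^\top Z$ is Gaussian, so the limit of $U_i$ is Gaussian by Cram\'er's theorem and has third moment zero. In both cases the limit of $U_iF$ has mean zero. These products are bounded in $L^{4/3}$, so $\E[U_iF]\to0$. With \eqref{e:transfer}, this proves \eqref{e:off1}.

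\paragraph{Bounding a nearly linear feature.} Let $\epsilon_0\le1/4$ be a constant depending on $\eta$, chosen below. If $e_i\ge\epsilon_0$, then \eqref{e:off2} is trivial. If $\nu_i\ge\epsilon_0$, it follows from \eqref{e:off1} with $\eta\epsilon_0$ in place of $\eta$. So assume $\nu_i,e_i<\epsilon_0$. The variable $A=(f_i-n_i)/\sqrt{1-\nu_i^2}$ is standard Gaussian, and $\epsilon:=\norm{W_i-A}\le\sqrt2\nu_i+e_i<1$.

Let $s_t(u)=(\log p_{t,i})'(u)+u/(1+t)$. De Bruijn's identity gives $\frac d{dt}\KL(p_{t,i}\|\calN(0,1+t))=-\frac12\norm{s_t(U_i)}^2$, so $\int_1^2\norm{s_t(U_i)}^2dt\le\epsilon^2$ by \eqref{e:kl}. Choose $t$ with $\norm{s_t(U_i)}^2\le3\epsilon^2$ and $J_i(t)\le3e_i^2$. Since $\partial_i\log p_t(U)=-\E[G_i|U]/\sqrt t$, the joint score is orthogonal to $F$. Hence $|\E[(\log p_{t,i})'(U_i)F]|\le Ce_i$, and so
\begin{equation}\label{e:stein}
|\E[U_iF]|\le3\,|\E[s_t(U_i)F]|+Ce_i\le C\epsilon\,\norm{\E[F|U_i]}+Ce_i .
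\end{equation}

It remains to bound $\norm{\E[F|U_i]}$ when $\epsilon>0$. Put $U^*=A+\sqrt tG_i$. The pair $(U^*,Z)$ is jointly Gaussian with $\E[U^*Z]=((1-\nu_i^2)^{-1/2}+t)\bb_i$, so $\norm{\E[F|U^*]}\le C|\bb_i^\top\M\bb_i|$. Let $\norm{\phi(U_i)}\le1$, and let $\phi_K$ be $\phi$ clipped to $[-K,K]$, where $K=\epsilon^{-1/2}$. By H\"older's inequality,
\[
|\E[(\phi-\phi_K)(U_i)F]|\le K^{-1/2}\norm F_4 .
\]
Let $\E_i$ denote expectation over $G_i$ alone. Gaussian integration by parts shows that $w\mapsto\E_i[\phi_K(w+\sqrt tG_i)F]$ has Lipschitz constant at most $K\,\E_i|G_iF-\partial F/\partial G_i|$, which has $L^2$ norm at most $CK$. Comparing $w=W_i$ with $w=A$ gives
\[
|\E[\phi_K(U_i)F]-\E[\phi_K(U^*)F]|\le CK\epsilon .
\]
In the same way $\E\phi_K(U^*)^2\le1+K^2\epsilon=2$. Taking the supremum over $\phi$, we find
\[
\norm{\E[F|U_i]}\le C|\bb_i^\top\M\bb_i|+C\epsilon^{1/4}.
\]
Together with \eqref{e:transfer} and \eqref{e:stein}, this gives \eqref{e:off2} once $\epsilon_0$ is small enough.
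\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
The bound involving $\eta L$ follows from \eqref{e:off1} and \eqref{e:share}. For the other bound, fix $i\le L$ and let $\alpha=|\bb_i|$ and $\beta=\sqrt{1-\alpha^2}$. We claim that
\begin{equation}\label{e:each}
\sqrt{Q_i}\le\big(\tfrac3{\sqrt{10}}+C\eta\big)\nu_i+C_\eta e_i .
\end{equation}
If $\alpha^2\le\eta$, this follows from \eqref{e:off2}. Otherwise let $\zeta=\bb_i^\top X_S/\alpha$. An element of the second chaos is orthogonal to $h(\zeta)$ exactly when $\bb_i^\top\M\bb_i=0$. So \eqref{e:off2} gives $\sqrt{Q_i}\le|\E[f_ih(\zeta)]|+\eta\nu_i+C_\eta e_i$.

The variable $\Sigma=\bb_i^\top\B^\top\bar\f/\alpha$ has variance $1$, and its coefficient on $f_i$ is $\alpha$. Thus $\Sigma=\alpha f_i+\beta f'$ with $f'$ standardized and independent of $f_i$. Also $\zeta-\Sigma=r_i/\alpha$, which has norm at most $e_i/\sqrt\eta$. With $\Gamma=\beta f_i-\alpha f'$ we have
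\[
f_i=\alpha\zeta-r_i+\beta\Gamma .
\]
Let $\calG$ be the span of $X_1,\dots,X_d$. The last identity gives $\beta\dist(\Gamma,\calG)\le\nu_i+e_i$ and $|\E[f_ih(\zeta)]|\le e_i+\beta|\E[\Gamma h(\zeta)]|$. Lemma~\ref{lem:pair} now proves \eqref{e:each}. Squaring, summing over $i$, using \eqref{e:share} and rescaling $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b) and (c)]
The Hermite polynomial with multi-index $k$ is an eigenfunction of $\calT$ with eigenvalue $\prod_j\rho_j^{k_j}$. So $H\le\rho_1^2N$, and Lemma~\ref{lem:crit} settles the case $\rho_L>\rho_1^2$. Assume $\rho_L\le\rho_1^2$. Put $x=\sqrt{\rho_1}$ and $S=\{j:\rho_j\ge x^3\}\subseteq\{1,\dots,L\}$. Then $\Lambda\ge x^3(1-x)D$. Hermite polynomials of degree at least two outside the second chaos of $X_S$ have eigenvalue at most $x^5$. Therefore
\begin{equation}\label{e:master}
H-\Lambda\le x^5N+x^4(1-x)\,(Q-D/x).
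\end{equation}

For (b), let $\eta<1/10$ and $w=\min\{1,1/(xC_\eta)\}$. Average Theorem~\ref{thm:key} and the bound $Q\le N$ with weights $w$ and $1-w$. This gives $Q-D/x\le(1-w(\frac1{10}-\eta))N$. By \eqref{e:master} and Lemma~\ref{lem:crit}, IndCCA recovers the factors if
\[
\rho_L>\rho_1^2\big[1-(1-x)\,w\,(\tfrac1{10}-\eta)\big].
\]
As $\rho_1\to0$ the bracket tends to $\frac9{10}+\eta$, which proves the first claim since $\eta$ is arbitrary. The second follows with $\eta=1/20$, because $w\ge1/C_\eta$ and $1-x\ge(1-\rho_1)/2$.

For (c), let $x\le\min\{1/C_\eta,\theta/2\}$. Theorem~\ref{thm:key} and \eqref{e:master} give $H-\Lambda\le\rho_1^2(\theta N/2+\eta L)$. By \eqref{e:budget},
\[
\Theta^*-\Phi(\f)\ge\rho_1^2\Big(\frac\theta2\sum_{j\le L}\delta_j-\eta L\Big),
\]
and likewise $\Theta^*-\Phi'(\g)\ge-\rho_1^2\eta L$. If $\Theta(\f,\g)\ge\Theta^*$, then \eqref{e:sym} yields $\sum_{j\le L}\delta_j\le4\eta L/\theta$. This sum equals $\min_{\mathbf W}\norm{X_{1:L}-\mathbf W\f}^2$, and rescaling $\eta$ finishes the proof.
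\end{proof}

\section{Analysis of the counterexamples}
\label{app:constructions}

In all three constructions the factors are exchangeable, so we may regard $\calC$ as self-adjoint. We apply the same encoder to both views, each with its own noise, so that $\Theta=\sum_i\ip{f_i}{\calC f_i}$.

\begin{proof}[Proof of Theorem~\ref{thm:discrete}(b)]
Let $\rho=\rho_1$, $k=\lceil5/\rho\rceil<6/\rho\le L$ and $p=2^{-k}$. Let $E$ be the event $X_1=\dots=X_k=1$. On $E$, let $Z$ be a fresh uniform point of $\{\pm1\}^k$. Off $E$, let $Z$ be the all-ones vector with probability $p$, and $X_{1:k}$ otherwise. In both cases $Z$ is conditionally uniform. Hence $Z_1,\dots,Z_k$, $X_{k+1},\dots,X_{L-1}$ and the standardized indicator of $E$ form an admissible encoder.

We have $\E[Z_jX_j]=(1-p)^2-p^2=1-2p$. Since $\calC$ is positive semidefinite here, $Z_j$ contributes at least $\rho(1-4p)$ to $\Theta$. The indicator contributes $\frac p{1-p}((1+\rho)^k-1)$. Using $1+\rho\ge2^\rho$ and $k\rho\ge5$, we get
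\[
\Theta-\Theta^*\ge p\,(2^{k\rho}-1-4k\rho)-\rho_L>2^{-6/\rho}-\rho_L .
\]
This is positive, because $\rho_L\le e^{1-6/\rho}\le e^{-5/\rho}$.
\end{proof}

The other two constructions keep $X_2,\dots,X_{L-1}$ and replace $X_1,X_L$ by two independent standardized functions of $(X_1,X_L)$. Suppose that an orthogonal transformation $(\Sigma,\Gamma)$ of the two new features equals $(X_1+\epsilon u_1,X_L+\epsilon u_2)+o(\epsilon)$ in $L^2$. The objective is invariant under this transformation. Since $\norm\Sigma=1$ and $\calC X_1=\rho_1X_1$, we have $\ip\Sigma{\calC\Sigma}-\rho_1=\ip{\Sigma-X_1}{(\calC-\rho_1)(\Sigma-X_1)}$, and similarly for $\Gamma$. Therefore
\begin{equation}\label{e:second}
\Theta-\Theta^*=\epsilon^2\big[\ip{u_1}{(\calC-\rho_1)u_1}+\ip{u_2}{(\calC-\rho_L)u_2}\big]+o(\epsilon^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
Consider the planar vector field $v(z)=(-z_1z_2,\ z_1^2-1)$, familiar from the thermostat of \citet{Hoover85}. It satisfies $\operatorname{div}v=z\cdot v=-z_2$. So $|z|$ changes at rate at most $1$ along its flow, the flow exists for all time, and it preserves the standard Gaussian measure. Fix $y\in\mathbb R$, and let $(Z_1,Z_2)$ be the image of $(X_1,X_L)$ under the flow at time $(y-1)\epsilon$. Set
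\[
A_\pm=\frac{Z_1\pm Z_2}{\sqrt2},\qquad f_\pm=\frac{A_\pm\pm\sqrt2\,\epsilon\,(A_\pm^2-1)}{\sqrt{1+4\epsilon^2}} .
\]
The features $f_\pm$ are independent and standardized. Take $\Sigma=(f_++f_-)/\sqrt2$ and $\Gamma=(f_+-f_-)/\sqrt2$. Their Taylor remainders in $\epsilon$ are bounded by $\epsilon^2$ times a polynomial in $|X_1|$ and $|X_L|$, so \eqref{e:second} applies with
\[
u_1=(3-y)X_1X_L,\qquad u_2=y(X_1^2-1)+(X_L^2-1).
\]
Write $s=\rho_1^2-\rho_L$ and $k=\rho_1(1-\rho_L)$. The bracket in \eqref{e:second} is
\[
2sy^2-k(3-y)^2-2\rho_L(1-\rho_L).
\]
If $2s\ge k$, it is unbounded above in $y$. Otherwise its maximum is $18sk/(k-2s)-2\rho_L(1-\rho_L)$, which is positive exactly when \eqref{e:fail} holds.

The difference of the two sides of \eqref{e:fail} is concave in $\rho_L$, and it is positive at $\rho_L=0$ and at $\rho_L=\frac9{10}\rho_1^2$. At $\rho_L=\rho_1^{11/5}$, with $z=\rho_1^{1/5}$, the inequality reads $9+2z^6>z+z^2+\dots+z^{11}$. This holds because $z^7+z^8\le2z^6$ and the other nine terms are less than $1$.
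\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Let $U\sim p$ and $V\sim\calN(0,1)$ be independent. Set $\Sigma=U\cos\epsilon+V\sin\epsilon$ and $\Gamma=V\cos\epsilon-U\sin\epsilon$. Define $X_1$ as the increasing function of $\Sigma$ with density $p$. Define $X_L$ as the increasing function of $\Gamma$ that is standard Gaussian conditionally on $\Sigma$. Then $(X_1,X_L)$ has the required product law and determines the independent features $(U,V)$.

The law of $\Sigma$ is that of $U$ after the Ornstein--Uhlenbeck flow has run for time $\tau=-\log\cos\epsilon\sim\epsilon^2/2$. Let $J=\norm{\chi(U)}^2$ be the Fisher information of $U$ relative to $\calN(0,1)$. Along the flow, relative entropy decreases at rate at most $J$, and the law moves at speed at most $\sqrt J$ in the $2$-Wasserstein distance $W_2$ \citep{Otto00}. Hence $\norm{\Sigma-X_1}\le\tau\sqrt J$, so $u_1=0$. The inequality $W_2^2(\mu,\calN(0,1))\le2\KL(\mu\|\calN(0,1))$ of \citet{Talagrand96}, applied conditionally on $\Sigma$, and the chain rule for relative entropy give
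\[
\norm{\Gamma-X_L}^2\le2\big[\KL(U\|\calN(0,1))-\KL(\Sigma\|\calN(0,1))\big]\le2\tau J .
\]
For smooth compactly supported $\psi$,
\[
\E[(\Gamma-X_L)\psi(X_1)]=\E[\Gamma\psi(\Sigma)]+O(\epsilon^2)=\epsilon\,\E[\psi'(U)-U\psi(U)]+O(\epsilon^2),
\]
and the last expectation equals $\E[\chi(U)\psi(U)]$. Thus $(\Gamma-X_L)/\epsilon$ has squared norm at most $J+o(1)$, and its inner product with $\chi(X_1)$ tends to $J$. It therefore converges in $L^2$ to $u_2=\chi(X_1)$. The bracket in \eqref{e:second} equals $J\,(\operatorname{corr}(\chi(X_1),\chi(Y_1))-\rho_L)>0$.
\end{proof}

\end{document}
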